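\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Xset}{\mathfrak{X}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\leb}{\textnormal{leb}}
\newcommand{\Exc}{\textnormal{Exc}}
\newcommand{\Dev}{\textnormal{Dev}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\vc}{\textnormal{VC}}
\newcommand{\sign}{\textnormal{sign}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\ah}{\widehat{\alpha}}

\title{The cost of distribution-free conditional coverage in location models,
with and without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

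\begin{document}
\maketitle

\begin{abstract}
We study prediction intervals that must cover, for every distribution and every
sample size, conditionally on each ball (or each half-space) in $\R^d$ of
probability at least $\delta$. How much longer than the oracle interval must they
be in expectation? We answer this up to logarithmic factors, for fixed $d$ and
$\delta<1/2$, in a location model with known regression function, smooth symmetric
unimodal noise of finite variance, and a feature density bounded above and below on
a cube. If coverage is required for i.i.d.~data, the optimal excess length is
$n^{-3/4}$ for $d=1$ and $n^{-d/(2d-1)}$ for $d\geq2$. If it is required for all
exchangeable data, the optimal excess length is $n^{-(d+1)/(2d+1)}$, which is the
i.i.d.~rate one dimension higher. In this model, therefore, every method whose
guarantee rests on exchangeability alone is suboptimal for i.i.d.~data by a power
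of $n$. Both rates improve on the root-$n$ bound of Barber, Cand\`es, Ramdas and
Tibshirani. We also show that the root-$n$ rate is the best possible for intervals
that stay within $O(n^{-1/2})$ of the oracle in root mean square.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be data points in $\R^d\times\R$. A
prediction method sees the first $n$ points and the features $X_{n+1}$, and returns
a set $\Ch_n(X_{n+1})\subseteq\R$ that is meant to contain $Y_{n+1}$. Conformal
prediction guarantees that this happens with probability $1-\alpha$ on average over
$X_{n+1}$. Often we want more. If $X$ is a person's age, for instance, we might ask
for 95\% coverage within every age range that holds at least a tenth of the
population.

\citet{barber2021limits} formalized such requirements. Fix a class $\Xset$ of
subsets of $\R^d$ with $\R^d\in\Xset$, a level $\alpha\in(0,1)$, and a tolerance
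$\delta\in(0,1)$. The requirement is
\begin{equation}\label{eqn:cc}
\PP\big\{Y_{n+1}\in\Ch_n(X_{n+1})\ \big|\ X_{n+1}\in A\big\}\geq1-\alpha
\quad\text{for all $A\in\Xset$ with $\PP\{X_{n+1}\in A\}\geq\delta$.}
\end{equation}
It comes in two versions. A method satisfies $(1-\alpha,\delta,\Xset)$-CC
if~\eqref{eqn:cc} holds whenever the $n+1$ points are i.i.d., and
$(1-\alpha,\delta,\Xset)$-CCE if it holds whenever they are exchangeable. Barber et
al.\ constructed a CC method and showed that, in a location model with known
regression function, its output is within $O(\log n\cdot\sqrt{\vc(\Xset)/(\delta n)})$
of the oracle interval with high probability.

For marginal coverage, the expected excess length in a smooth location model is
only $O(1/n)$, and exchangeability is enough to achieve it. This suggests two
questions. What is the true cost of~\eqref{eqn:cc}? And is it the same for CC and
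for CCE?

\subsection{Summary of contributions}

Coverage will always be required without assumptions on the distribution. Length
will be evaluated at distributions $P$ in the following model:
\begin{equation}\label{eqn:model}
\parbox{0.86\textwidth}{$Y=\mu(X)+\eps$, with $\eps$ independent of $X$. The law
$P_X$ is supported on $[0,1]^d$, where its density is bounded above and away from
zero. The noise has finite variance and an even, positive, $C^2$ density $f$, with
$f'<0$ on $(0,\infty)$ and $\int|f''|<\infty$.}
\end{equation}
Gaussian and logistic noise are examples. Write $q(a)$ for the $(1-a)$-quantile of
$|\eps|$. The shortest interval with marginal coverage $1-\alpha$ under $P$ is
$C^*_P(x)=\mu(x)\pm q(\alpha)$, and we define the \emph{excess length}
\[\Exc_P(\Ch_n)=\E_P\big[\leb(\Ch_n(X_{n+1}))\big]-2q(\alpha).\]
Our results are stated in terms of the exponents
\[\rho_1=\frac34,\qquad \rho_d=\frac{d}{2d-1}\quad(d\geq2).\]
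Suppose that $\Xset$ consists of $\R^d$ and all balls, or $\R^d$ and all
half-spaces, that $\delta<1/2$, and that $\mu$ is known. Up to logarithmic factors,
the optimal excess length is as follows.
\begin{center}
\begin{tabular}{l|cccc|l}
 & $d=1$ & $d=2$ & $d=3$ & any $d$ & \\ \hline
i.i.d.\ (CC) & $n^{-3/4}$ & $n^{-2/3}$ & $n^{-3/5}$ & $n^{-\rho_d}$ &
Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
exchangeable (CCE) & $n^{-2/3}$ & $n^{-3/5}$ & $n^{-4/7}$ & $n^{-\rho_{d+1}}$ &
Theorems~\ref{thm:lower_exch} and~\ref{thm:upper_exch}
\end{tabular}
\end{center}
The first row is our main result. The second row shows that the first is out of
reach for every method that is valid under exchangeability, even when the groups
are intervals on the line.

The lower bounds hold at each single $P$ in the model, including for methods
designed with full knowledge of $P$. The methods in the upper bounds know neither
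$f$ nor $P_X$, and apply to every VC class of convex sets. The i.i.d.~method also
allows $\mu$ to be replaced by a sufficiently accurate estimate. It runs split
conformal prediction at a random level, which it sets using an \emph{unbiased}
estimate of a quadratic measure of dependence between features and residuals.

The resulting intervals are short on average, but they fluctuate more than those of
Barber et al. Theorem~\ref{thm:tradeoff} shows that this is necessary.

\subsection{Notation}

Prediction sets may be randomized and need not be intervals. All sets, functions
and suprema are assumed measurable, and $\leb$ is Lebesgue measure. Throughout,
$\lambda=\log n$. Positive constants $c,C$ may change from line to line. These
constants, and the meaning of ``large $n$'', may depend on $\alpha,\delta,d$. In
statements about length they may also depend on $f$ and the bounds on the density
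of $P_X$, and in upper bounds on $\vc(\Xset)$. A quantity is \emph{negligible} if
it is $O(n^{-k})$ for every $k$.

We write $\Dcal_j$ for the partition of $[0,1)^d$ into half-open cubes of side
$2^{-j}$. The \emph{bins of level $j$} are these cubes together with
$\R^d\setminus[0,1)^d$.

\section{Background}

\subsection{Split conformal prediction within bins}

Let $\muh$ be a fixed function. If it was fitted on separate data, we condition on
those data. Define the scores $R_i=|Y_i-\muh(X_i)|$, and fix $j\geq0$, $a\in(0,1)$
and a calibration sample of $N$ points. For a bin $B$ of level $j$ that contains
$k$ calibration points, let $\qh_B(a)$ be the $\lceil(1-a)(k+1)\rceil$-th smallest
of their scores, or $+\infty$ if this index exceeds $k$. For i.i.d.~data from any
distribution,
\begin{equation}\label{eqn:mondrian}
\PP\{R_{n+1}>\qh_B(a)\mid X_{n+1}\in B\}\leq a
\end{equation}
for each bin of positive probability \citep{vovk2012conditional,lei2014distribution}.
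To keep the length finite we cap the width at the largest calibration score
$R_{\max}$, and define
\begin{equation}\label{eqn:binned}
\Ch^{j,a}(x)=\muh(x)\pm\min\{\qh_B(a),R_{\max}\}\quad\text{for }x\in B.
\end{equation}
The cap changes the outcome only if $R_{n+1}>R_{\max}$, which has probability at
most $1/(N+1)$.

\subsection{Known results on restricted conditional coverage}

\citet{gibbs2025conformal} obtain exact finite-sample coverage over groups whose
indicators lie in a finite-dimensional linear space. For infinite-dimensional
classes their guarantee has an error term, and the indicators of balls or of
half-spaces span an infinite-dimensional space. \citet{jung2023batch} give
approximate coverage over overlapping groups, and \citet{kiyani2024length} optimize
length subject to approximate conditional validity.

\citet{areces2024two} and \citet{duchi2025few} study the coverage error
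\emph{given the training sample}, for which they prove lower and upper bounds of
root-$n$ order. The probability in~\eqref{eqn:cc} averages over the training
sample, and our upper bounds use this averaging.

\paragraph{Independence and exchangeability.}
Every method with marginal coverage under exchangeability is of conformal type; see
\citet{tibshirani2026conformal} for a recent account. \citet{nouretdinov2003} and
\citet{vovk2025universality} show that, for marginal coverage, only limited gains
come from assuming independence. For conditional coverage,
\citet[Theorem 4]{barber2021limits} prove hardness of CCE for classes that shatter
almost every set of $2n+2$ points, and note that their argument for CC needs more
than order $n^2$ points. The scale $n^2$ also appears in \citet{lee2021distribution},
who use repeated feature values for inference on a conditional mean. In our setting
the class is fixed and has small VC dimension.

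\paragraph{Tools from other problems.}
Our lower bounds combine the $\chi^2$ method for mixtures \citep{ingster2003} with
a constrained risk argument in the spirit of \citet{brown1996}. The perturbations
are ridge functions with vanishing moments, as in \citet{candes1999}. Related test
functions, and the device of counting the grid cells that meet a boundary, are
standard in discrepancy theory \citep{matousek1999}. Replacing an absolute value by
a polynomial that has an unbiased estimate is an idea from nonsmooth functional
estimation \citep{lepski1999,cai2011}. Our quadratic statistic is a multiscale
version of the dependence measure of \citet{gretton2005}.

\section{Restricted conditional coverage for i.i.d.\ data}

\subsection{A lower bound}

We begin with the limit on what any method can achieve. All theorems are proved in
the Appendix.

\begin{theorem}\label{thm:lower}
Suppose that $\Xset$ contains all closed balls or all closed half-spaces, that
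$\delta<1/2$, and that $P$ satisfies~\eqref{eqn:model}. For large $n$, every
$(1-\alpha,\delta,\Xset)$-CC method has
\[\Exc_P(\Ch_n)\geq c\,n^{-\rho_d}.\]
\end{theorem}

To see where the exponent comes from, pick a random hyperplane. Within a slab of
width $h$ around it, perturb the probability that the oracle interval misses, by an
amount of order $\tau/\sqrt{nh}$ with $\tau\leq1$. We arrange for the oracle to lose
coverage of order $\tau\sqrt{h/n}$ on one side of the hyperplane. A valid method
must either be longer at $P$ or react to the perturbation, and if it reacts, it will
also react to noise under $P$. The proof turns this into the inequality
\begin{equation}\label{eqn:heuristic}
\Exc_P(\Ch_n)\geq c\,\tau\sqrt{h/n}-C\big(\tau^2h^{d+1}+\tau^4h^d+\tau^2/n\big).
\end{equation}
The terms in $\tau^2$ come from the linear part of the likelihood ratio. The term
$\tau^4h^d$ comes from its quadratic part, which is present because the perturbed
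data must be independent. For $d\geq2$ we take $\tau$ constant. For $d=1$ it is
better to let $\tau\to0$, and this is why $\rho_1$ does not follow the general
formula.

\subsection{Split conformal prediction at an estimated level}\label{sec:method}

Suppose that split conformal prediction undercovers on some group by an amount
$\Delta$. We could lower the nominal miscoverage by an upper confidence bound for
$\Delta$, at a cost of order $n^{-1/2}$. But~\eqref{eqn:cc} only needs a correction
$S$ with $\E S\geq\Delta$. Since $\Delta\leq b+\Delta^2/(4b)$ for every $b>0$, we
can build $S$ from an unbiased estimate of a quadratic form that dominates
$\Delta^2$. This estimate can be negative, and we must let it shorten the interval
when it is. The cost in length is then of order $\E S+\E S^2$, which can be much
smaller than $n^{-1/2}$.

We now give the construction, for a class $\Xset$ of convex sets. Set
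\[r=n^{-\rho_d},\qquad J=\lfloor(2\rho_d-1)\log_2n\rfloor,\qquad
j_0=\begin{cases}\lfloor\frac14\log_2n\rfloor,&d=1,\\0,&d\geq2.\end{cases}\]
Let $N=2^L$ be the largest power of two with $4N\leq n$, and form four disjoint
folds of $N$ points each.

\paragraph{A grid of thresholds.}
Sort $N-1$ scores from the first fold as $t_1\leq\dots\leq t_{N-1}$, and put
$t_0=-\infty$, $t_N=\infty$. For $1\leq l\leq L$, let $\Ical_l$ be the partition of
$\R$ into the $2^l$ intervals $(t_{(k-1)2^{L-l}},t_{k2^{L-l}}]$, some of which may
be empty.

\paragraph{Measuring dependence.}
Write $(X_i,R_i)_{i\leq N}$ for the second fold and $(R_i')_{i\leq N}$ for the
scores of the third. For $E\subseteq\R^d$ and $I\subseteq\R$, let
\[\xi_i(E,I)=\One{X_i\in E}\big(\One{R_i\in I}-\One{R_i'\in I}\big).\]
The quadratic statistic is
\[U=\sum_{j=j_0}^J\sum_{l=1}^L2^{j(d-1)}U_{jl},\qquad
U_{jl}=\frac1{N(N-1)}\sum_{i\neq i'}\ \sum_{B\in\Dcal_j,\,I\in\Ical_l}\xi_i(B,I)\,\xi_{i'}(B,I).\]
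Scales finer than $2^{-J}$ are handled separately. Let $A^\circ$ be the union of
the cubes in $\Dcal_J$ whose closures lie in $A$, and let
\[W=\sup_{A,B,k}\Big|\frac1N\sum_{i=1}^N\xi_i\big((A\setminus A^\circ)\cap B,\,(t_k,\infty)\big)\Big|,\]
where $A\in\Xset$, $B$ is a bin of level $j_0$, and $1\leq k<N$. The correction is
\begin{equation}\label{eqn:S}
S=r\lambda^4+\frac{U}{r\lambda}+\lambda W.
\end{equation}

\paragraph{Calibration.}
Call the second fold \emph{balanced} if each cube in $\Dcal_J$ contains at most
$\lambda N2^{-Jd}$ of its points. Define
\[\ah=\begin{cases}\min\{\alpha-S,\ (1+\alpha)/2\},&\text{if the second fold is balanced and }S\leq\alpha/2,\\
\alpha\delta/2,&\text{otherwise.}\end{cases}\]
The method returns $\Ch_n=\Ch^{j_0,\ah}$, calibrated on the fourth fold. If $n$ is
below a constant $n_0(\alpha,\delta,d)$, it returns $\R$ instead. For $d\geq2$ the
width is constant over the cube, while for $d=1$ there are about $n^{1/4}$ bins.

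\subsection{An upper bound}

\begin{theorem}\label{thm:upper}
Let $\Xset$ be a class of convex sets with finite VC dimension.
\begin{enumerate}
\item[(a)] For every $n$ and every $\muh$, the method of Section~\ref{sec:method}
satisfies $(1-\alpha,\delta,\Xset)$-CC.
\item[(b)] If $P$ satisfies~\eqref{eqn:model} and
$\E_P(\muh(X)-\mu(X))^4\leq n^{-2\rho_d}$, then for large $n$,
\[\Exc_P(\Ch_n)\leq C\,n^{-\rho_d}\log^4n.\]
\end{enumerate}
\end{theorem}

This matches Theorem~\ref{thm:lower} up to the logarithm. The condition on $\muh$
asks for an $L^4$ error of $n^{-\rho_d/2}$. This is $n^{-3/8}$ when $d=1$, and is
slower than the parametric rate in every dimension.

\subsection{Short intervals must fluctuate}

\citet[Corollary 1]{barber2021limits} control the symmetric difference between
their interval and the oracle. The root mean square version of this quantity is
\[\Dev_P(\Ch_n)=\Big(\E_P\big[\leb\big(\Ch_n(X_{n+1})\,\triangle\,C^*_P(X_{n+1})\big)^2\big]\Big)^{1/2}.\]

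\begin{theorem}\label{thm:tradeoff}
Let $\beta_1=2$ and $\beta_d=1/(d-1)$ for $d\geq2$. Under the assumptions of
Theorem~\ref{thm:lower}, for large $n$, every $M\geq1$ and every
$(1-\alpha,\delta,\Xset)$-CC method,
\[\Dev_P(\Ch_n)\leq\frac{M}{\sqrt n}\quad\Longrightarrow\quad
\Exc_P(\Ch_n)\geq\frac{c}{M^{\beta_d}\sqrt n}.\]
\end{theorem}

Thus a method that stays within $O(n^{-1/2})$ of the oracle has excess length at
least of order $n^{-1/2}$. A method that attains the optimal excess length must
have $\Dev_P$ at least $n^{-\rho_d/2}$, up to logarithms.

\section{Restricted conditional coverage under exchangeability}

\subsection{A lower bound}

An exchangeable perturbation of $P^{n+1}$ can have a likelihood ratio that is
linear, outside an event of very small probability. This removes the term
$\tau^4h^d$ from~\eqref{eqn:heuristic} and gives a larger lower bound.

\begin{theorem}\label{thm:lower_exch}
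Under the assumptions of Theorem~\ref{thm:lower}, for large $n$, every
$(1-\alpha,\delta,\Xset)$-CCE method has
\[\Exc_P(\Ch_n)\geq c\,n^{-\rho_{d+1}}/\sqrt{\log n}.\]
\end{theorem}

The excess length here is still evaluated on i.i.d.~data from $P$. Only the
coverage requirement has changed.

\subsection{An upper bound}\label{sec:method_exch}

\citet[Section 4.2]{barber2021limits} remark that their method also satisfies CCE.
This remark needs a correction, which does not affect their i.i.d.~guarantee. Their
method keeps the sets whose empirical mass is at least $\delta-o(1)$. At a point
$x$, it uses the largest empirical $(1-\alpha+o(1))$-quantile of the scores over
the retained sets that contain $x$.

Take $\Xset$ to be the intervals in $\R$, with $\muh=0$, $A=[-1,1]$ and
$p=\alpha\delta/2$. Under $Q$, let $X=0$ and $Y\sim N(0,1)$. The miscoverage on $A$
then tends to $\alpha$. Under $Q'$, let $(X,Y)=(0,1)$ with probability $p$, and
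$(2,0)$ otherwise. With probability tending to one all the retained quantiles are
zero, so the miscoverage on $A$ tends to $1$. Under the exchangeable law
$\delta Q^{n+1}+(1-\delta)Q'^{\,n+1}$, the set $A$ has probability at least
$\delta$, and its miscoverage tends to
\[\frac{\delta\alpha+(1-\delta)p}{\delta+(1-\delta)p}>\alpha.\]

We therefore use a construction of full conformal type \citep{vovk2005algorithmic}.
Set
\[j_1=\Big\lfloor\frac{\log_2n}{2d+1}\Big\rfloor,\qquad
\gamma=n^{-\rho_{d+1}}\lambda^2,\qquad a=\alpha-\gamma.\]
Given $n+1$ data points, let $m_i$ be the indicator that point $i$ is missed by the
interval $\Ch^{j_1,a}$ calibrated on the other $n$ points. Check whether
\begin{equation}\label{eqn:check}
\sup_{A\in\Xset}\sum_{i=1}^{n+1}\One{X_i\in A}(m_i-a)\leq\gamma\delta(n+1).
\end{equation}
If the check fails, replace each $m_i$ by $\One{R_i>\max_{k\neq i}R_k}$. The set
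$\Ch_n(x)$ consists of the values $y$ for which this procedure, run with
$(X_{n+1},Y_{n+1})=(x,y)$, ends with $m_{n+1}=0$. If $n$ is so small that
$a<\alpha\delta/2$ or $\gamma\delta(n+1)<1$, we return $\R$.

\begin{theorem}\label{thm:upper_exch}
Let $\Xset$ be a class of convex sets with finite VC dimension. For every $n$ and
every $\muh$, this method satisfies $(1-\alpha,\delta,\Xset)$-CCE. If $P$
satisfies~\eqref{eqn:model} and $\muh=\mu$, then for large $n$,
\[\Exc_P(\Ch_n)\leq C\,n^{-\rho_{d+1}}\log^2n.\]
\end{theorem}

\section{Discussion}

In the location model~\eqref{eqn:model}, coverage over all balls or half-spaces
costs more expected length than marginal coverage, and less than uniform
convergence suggests. The cost depends on whether the method may rely on
independence. Independence lets us estimate the square of a coverage error without
bias, and this gains a power of $n$.

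Our constructions are meant to establish rates. We have not tuned their constants
or logarithms, and outside the location model they remain valid but can be very
conservative. Several questions are open. The logarithmic gaps remain, and the
lower bounds do not cover $\delta\geq1/2$. We do not know whether the rate
$n^{-\rho_d}$ is attainable for arbitrary $P_X$, or how it changes when $d$ grows or
$\delta$ shrinks with $n$. Finally, Theorem~\ref{thm:tradeoff} shows that expected
length and stability conflict, and it would be useful to know whether the whole
trade-off curve in that theorem is attained.

\appendix

\section{Proofs of the lower bounds}

In this section $\E$ refers to i.i.d.~data from $P$ and to any randomization of the
method, and $\|\cdot\|$ is the corresponding $L^2$ norm. Write $q=q(\alpha)$ and
\[\phi_i=\One{|\eps_i|>q}-\alpha,\qquad \sigma^2=\alpha(1-\alpha).\]
The $\phi_i$ are i.i.d.\ with mean zero and variance $\sigma^2$, and are
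independent of the features.

\subsection{A preliminary lemma}

\begin{lemma}\label{lem:duality}
Let $g$ be a bounded function of $(X_i,\phi_i)_{i\leq n+1}$, and suppose that
\begin{equation}\label{eqn:g_valid}
\E\big[g\cdot\big(\One{Y_{n+1}\notin\Ch_n(X_{n+1})}-\alpha\big)\big]\leq0.
\end{equation}
Then
\[f(q)\,\Exc_P(\Ch_n)\geq\E[g\phi_{n+1}]-C\,\|g-1\|\cdot\min\big\{\|g-1\|,\ \Dev_P(\Ch_n)\big\}.\]
\end{lemma}

\begin{proof}
We may assume that the expected length is finite. Since $f$ is strictly decreasing
on $(0,\infty)$ and $f'(q)<0$, there is a $C_0$ with
$\PP\{|f(\eps)-f(q)|\leq u\}\leq C_0u$ for all $u>0$. Let $E\subseteq\R$ have
$\int_Ef=p$. The part of $E$ on which $|f-f(q)|>p/(2C_0)$ has Lebesgue measure at
least $p/(2f(0))$. Hence
\begin{equation}\label{eqn:margin}
\int_E|f-f(q)|\geq cp^2.
\end{equation}

Let $T=\Ch_n(X_{n+1})-\mu(X_{n+1})$, $E_+=T\setminus[-q,q]$,
$E_-=[-q,q]\setminus T$, and $p_\pm=\int_{E_\pm}f$. We have $f\leq f(q)$ on $E_+$
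and $f\geq f(q)$ on $E_-$, so
\[f(q)\big(\leb(T)-2q\big)=p_+-p_-+\int_{E_+\cup E_-}|f-f(q)|\geq p_+-p_-+c(p_++p_-)^2.\]
Let $g_+$ and $g_-$ be the values of $g$ when $\phi_{n+1}$ is set to $1-\alpha$ and
to $-\alpha$. Subtracting~\eqref{eqn:g_valid} from $\E[g\phi_{n+1}]$ and integrating
over $\eps_{n+1}$ gives
\[\E[g_+p_+-g_-p_-]\geq\E[g\phi_{n+1}].\]
Also $\|g-1\|^2=\alpha\|g_+-1\|^2+(1-\alpha)\|g_--1\|^2$. With $D=\|p_++p_-\|$, the
Cauchy--Schwarz inequality now yields
\[f(q)\,\Exc_P(\Ch_n)\geq\E[g\phi_{n+1}]-C\|g-1\|D+cD^2.\]
Minimizing over $D$ gives one bound, and $D\leq f(0)\Dev_P(\Ch_n)$ gives the other.
\end{proof}

\subsection{A random perturbation}

Let $x_0$ have first coordinate equal to the median of the first coordinate of $X$,
and all other coordinates equal to $1/2$. Fix a small $\kappa\leq1/2$, and draw
independently
\begin{itemize}
\item a vector $\omega$ from a fixed $C^\infty$ density supported within distance
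$\kappa$ of $(1,0,\dots,0)$;
\item an offset $t$, uniform on $[-3\kappa,3\kappa]$;
\item a uniform sign $\zeta\in\{\pm1\}$.
\end{itemize}
We write $\E_\pi$ for the average over these variables. Define
\[s(x)=\zeta\,\sign\big(\omega\cdot(x-x_0)-t\big),\qquad H=\{x:s(x)=1\}.\]
Within the cube, $H$ differs from a half-space of probability $1/2$ only in a slab
of width $O(\kappa)$. We can therefore fix $\kappa$ so that always
$P_X(H)\geq\delta'$, where $\delta'=(\delta+1/2)/2>\delta$.

Choose a smooth $\Phi$ supported in $[-1,1]$ with $\Phi(0)=1$ and
$\int u^k\Phi(u)\,du=0$ for $0\leq k\leq d$. This is possible because evaluation at
$0$ is not a linear combination of these moments. Let $\psi=-\Phi'/2$ and
$\chi(x)=\One{|x-x_0|\leq\kappa}$. For parameters $0<\tau\leq1$ and
$n^{-1/2}\leq h\leq\kappa$, set
\[\theta(x)=\frac{\zeta\tau}{\sqrt{nh}}\,\chi(x)\,\psi\Big(\frac{\omega\cdot(x-x_0)-t}{h}\Big).\]
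The random sign gives $\E_\pi s(x)=\E_\pi\theta(x)=0$. Since $\theta$ vanishes
outside a slab of width $O(h)$,
\begin{equation}\label{eqn:theta_size}
\sup|\theta|\leq Cn^{-1/4},\qquad \E\,\theta(X_1)^2\leq C\tau^2/n.
\end{equation}

\begin{lemma}\label{lem:kernels}
Let $K_1(x,x')=\E_\pi[\theta(x)s(x')]$ and $K_2(x,x')=\E_\pi[\theta(x)\theta(x')]$.
Then
\[K_1(x,x)=\frac{\tau\chi(x)}{6\kappa}\sqrt{\frac hn},\qquad
\E K_1(X_1,X_2)^2\leq\frac{C\tau^2h^{d+1}}n,\qquad
\E K_2(X_1,X_2)^2\leq\frac{C\tau^4h^d}{n^2}.\]
\end{lemma}

\begin{proof}
We have $\int\psi(v)\,\sign(v-z)\,dv=\Phi(z)$. Put
$\Psi(z)=\int\psi(v)\psi(v-z)\,dv$. Like $\Phi$, this function has compact support
and vanishing moments up to order $d$. For $F\in\{\Phi,\Psi\}$ and $z\in\R^d$, let
$k_F(z)=\E_\pi F(\omega\cdot z)$.

If $\chi(x)=1$ then $|\omega\cdot(x-x_0)|\leq2\kappa$. As $t$ varies,
$v=(\omega\cdot(x-x_0)-t)/h$ therefore runs over the whole support of $\psi$.
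Changing variables from $t$ to $v$ gives
\[K_1(x,x')=\frac{\tau\chi(x)}{6\kappa}\sqrt{\frac hn}\;k_\Phi\Big(\frac{x-x'}h\Big),\qquad
K_2(x,x')=\frac{\tau^2\chi(x)\chi(x')}{6\kappa n}\;k_\Psi\Big(\frac{x-x'}h\Big).\]
For a unit vector $e$, the density $p_e$ of $\omega\cdot e$ is smooth, and each of
its derivatives is bounded uniformly in $e$. For $z\neq0$,
\[k_F(z)=\frac1{|z|}\int F(u)\,p_{z/|z|}(u/|z|)\,du.\]
Subtracting the Taylor polynomial of $p_{z/|z|}$ of degree $d$ at zero shows that
$|k_F(z)|\leq C|z|^{-d-2}$. Since $k_F$ is also bounded, it lies in $L^2(\R^d)$. The
density of $P_X$ is bounded, so $\E k_F((X_1-X_2)/h)^2\leq Ch^d$. Finally,
$k_\Phi(0)=1$.
\end{proof}

Next we turn $\theta$ into a distribution for the data. Let
$\Lambda=\sum_{i=1}^{n+1}\theta(X_i)\phi_i$. We will use nonnegative weights of the
form $w=1+\Lambda+\Gamma$, with a different $\Gamma$ for CC and for CCE.

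Suppose that the method satisfies~\eqref{eqn:cc} under the law proportional to
$w\,dP^{n+1}$, and that this law gives $\{X_{n+1}\in H\}$ probability greater than
$\delta$. Then the method has coverage $1-\alpha$ on $H$. If $\Xset$ contains the
half-spaces, this holds because the boundary of $H$ is a null set. If $\Xset$
contains the balls, apply~\eqref{eqn:cc} to balls that increase to $H$ up to a null
set, and pass to the limit. Since $1+s=2\cdot\mathbf 1_H$ almost everywhere,
averaging over $\pi$ shows that~\eqref{eqn:g_valid} holds for
\[g=\E_\pi\big[(1+s(X_{n+1}))\,w\big]=1+g_1+g_2,\]
where
\[g_1=\sum_{i=1}^{n+1}\phi_iK_1(X_i,X_{n+1}),\qquad g_2=\E_\pi\big[(1+s(X_{n+1}))\,\Gamma\big].\]
By Lemma~\ref{lem:kernels} and the orthogonality of the $\phi_i$,
\begin{equation}\label{eqn:g1}
\E[g_1\phi_{n+1}]=\sigma^2\,\E K_1(X_1,X_1)\geq c\tau\sqrt{h/n},\qquad
\|g_1\|^2\leq C\tau^2(h^{d+1}+1/n).
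\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $w=\prod_{i=1}^{n+1}(1+\theta(X_i)\phi_i)$. For large $n$ this is the density
of an i.i.d.~sample with feature distribution $P_X$, so CC
gives~\eqref{eqn:g_valid}. Here
\[\Gamma=\sum_{T\subseteq\{1,\dots,n+1\},\ |T|\geq2}\ \prod_{i\in T}\theta(X_i)\phi_i.\]
Given the features, products of the $\phi_i$ over distinct index sets are
orthogonal. In particular $\E[g_2\phi_{n+1}]=0$.

To bound $\|g_2\|$, let $(s',\theta',\Gamma')$ come from an independent draw from
$\pi$, and put $\nu=\sigma^2\E[\theta(X_1)\theta'(X_1)]$.
By~\eqref{eqn:theta_size}, both $|\nu|$ and $\E|\theta(X_1)\theta'(X_1)|$ are at
most $C/n$. Split the sum according to whether $n+1\in T$. Orthogonality gives
\begin{align*}
&\E\big[(1+s(X_{n+1}))(1+s'(X_{n+1}))\,\Gamma\Gamma'\big]\\
&\qquad\leq4\big|(1+\nu)^n-1-n\nu\big|+4\,\E|\theta(X_1)\theta'(X_1)|\cdot\big|(1+\nu)^n-1\big|\\
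&\qquad\leq Cn^2\nu^2+C\tau^2/n.
\end{align*}
The average of $\nu^2$ over the two draws equals $\sigma^4\E K_2(X_1,X_2)^2$. So
Lemma~\ref{lem:kernels} gives $\|g_2\|^2\leq C(\tau^4h^d+\tau^2/n)$. Together
with~\eqref{eqn:g1},
\begin{equation}\label{eqn:g_iid}
\E[g\phi_{n+1}]\geq c\tau\sqrt{h/n},\qquad
\|g-1\|^2\leq C\big(\tau^2h^{d+1}+\tau^4h^d+\tau^2/n\big).
\end{equation}
Lemma~\ref{lem:duality} now proves~\eqref{eqn:heuristic}. For a constant
$\tau_0\leq1$, choose
\[h=n^{-1/4},\ \ \tau=\tau_0n^{-1/8}\quad(d=1),\qquad\qquad
h=n^{-1/(2d-1)},\ \ \tau=\tau_0\quad(d\geq2).\]
In both cases $\Exc_P(\Ch_n)\geq(c\tau_0-C\tau_0^2)\,n^{-\rho_d}$, and a small
$\tau_0$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

At $M=n^{(1-\rho_d)/2}$ we have $M^{-\beta_d}n^{-1/2}=n^{-\rho_d}$. For larger $M$
the claim follows from Theorem~\ref{thm:lower}, so assume that
$M\leq n^{(1-\rho_d)/2}$. Let $c_1\leq\kappa$ be a small constant. We
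use~\eqref{eqn:g_iid} and the second bound in Lemma~\ref{lem:duality}.

If $d=1$, take $h=c_1M^{-2}\geq c_1n^{-1/4}$ and $\tau=\sqrt h$. For large $n$ we
get $\|g-1\|\leq Ch^{3/2}$, and so
\[f(q)\,\Exc_P(\Ch_n)\geq\frac h{\sqrt n}\big(c-CM\sqrt h\big).\]
If $d\geq2$, take $h=c_1M^{-2/(d-1)}\geq c_1n^{-1/(2d-1)}$ and $\tau=1$. For large
$n$ we get $\|g-1\|\leq Ch^{d/2}$, and so
\[f(q)\,\Exc_P(\Ch_n)\geq\sqrt{\frac hn}\big(c-CMh^{(d-1)/2}\big).\]
In both cases the bracket is at least $c/2$ if $c_1$ is small enough.\qed

\subsection{Proof of Theorem~\ref{thm:lower_exch}}

Take $h=n^{-1/(2d+1)}$, $\tau=\tau_0/\sqrt\lambda$, and
$\Gamma=-\Lambda\One{|\Lambda|>1}$. Then $w=1+\Lambda\One{|\Lambda|\leq1}$ is
nonnegative and symmetric in the $n+1$ points. By~\eqref{eqn:theta_size} and
Bernstein's inequality,
\[\PP\{|\Lambda|>1\}\leq2\exp\Big(-\frac{c}{\tau^2+n^{-1/4}}\Big)\leq n^{-8}\]
for a small constant $\tau_0$ and large $n$. Since $|\Lambda|\leq n+1$, we get
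$\|\Gamma\|\leq n^{-2}$ for every draw from $\pi$, and thus $\|g_2\|\leq2n^{-2}$.

The law proportional to $w\,dP^{n+1}$ is exchangeable. Since $\Lambda$ has mean
zero given the features, this law gives $\{X_{n+1}\in H\}$ probability
$P_X(H)+O(n^{-2})>\delta$. So CCE gives~\eqref{eqn:g_valid}. Our choice of $h$
satisfies $\sqrt{h/n}=h^{d+1}=n^{-\rho_{d+1}}$. By~\eqref{eqn:g1} and
Lemma~\ref{lem:duality},
\[f(q)\,\Exc_P(\Ch_n)\geq(c\tau-C\tau^2)\,n^{-\rho_{d+1}}-Cn^{-2}.\]
Since $\tau=\tau_0/\sqrt\lambda\to0$, the theorem follows.\qed

\section{Proofs of the upper bounds}

Call a cube a \emph{boundary cube} of $A$ if its closure meets both $A$ and the
complement of $A$. We use the standard fact that
\begin{equation}\label{eqn:boundary}
\text{a convex set has at most $C2^{j(d-1)}$ boundary cubes in $\Dcal_j$.}
\end{equation}
Indeed, these cubes lie within distance $\sqrt d\,2^{-j}$ of the boundary of the
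convex set $A\cap[-1,2]^d$, and this neighborhood has volume at most $C2^{-j}$. We
also use Sauer's lemma: $\Xset$ has at most $(k+1)^{\vc(\Xset)}$ distinct traces on
$k$ points.

The parameters of Section~\ref{sec:method} satisfy
\begin{equation}\label{eqn:params}
2^{Jd}\leq n^{2/3},\qquad 2^{-J}\leq2nr^2,\qquad 2^{j_0d}\leq n^{1/4}\leq nr,\qquad
\max_{j_0\leq j\leq J}\frac{2^{j(d-2)}}{n^2}\leq Cr^3.
\end{equation}
In the last bound, the maximum is attained at $j_0$ if $d=1$ and at $J$ if
$d\geq2$.

\subsection{Mean and variance of the correction}

Let the data be i.i.d.\ from an arbitrary distribution $Q$. Define
\[\Delta(E,I)=Q(X\in E,\,R\in I)-Q(X\in E)\,Q(R\in I)=\E\,\xi_i(E,I),\]
and let $\Delta_*$ be the supremum of $|\Delta(A\cap B,(t,\infty))|$ over
$A\in\Xset$, bins $B$ of level $j_0$, and $t\in\R$. Let
$G=\max_{0\leq k<N}Q(t_k<R<t_{k+1})$. By the quantile transform, $G$ is
stochastically at most the largest of $N$ uniform spacings, so
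\begin{equation}\label{eqn:gap}
\E G\leq(1+\log N)/N.
\end{equation}
Call $Q$ \emph{regular} if $Q_X(B)\leq2\lambda2^{-Jd}$ for all $B\in\Dcal_J$.

\begin{lemma}\label{lem:S}
Condition on the first fold, and let $m=\E S$. Then
\[m\geq r\lambda^4,\qquad \Delta_*\leq G+Cm/\sqrt\lambda.\]
If $Q$ is regular, then also $\Var(S)\leq Cm/\lambda$. The constants depend only on
$d$.
\end{lemma}

\begin{proof}
The triples $(X_i,R_i,R_i')$ are i.i.d., so
\[u_{jl}:=\E U_{jl}=\sum_{B\in\Dcal_j,\,I\in\Ical_l}\Delta(B,I)^2\geq0.\]
Put $u=\E U$. Then $m=r\lambda^4+u/(r\lambda)+\lambda\E W$ is a sum of nonnegative
terms. In particular,
\begin{equation}\label{eqn:m_lower}
m\geq r\lambda^4,\qquad m\geq2\lambda^{3/2}\sqrt u,\qquad m\geq\lambda\E W.
\end{equation}

\emph{The bound on $\Delta_*$.} Fix $A\in\Xset$, a bin $B$ of level $j_0$, and
$T=(t_k,\infty)$ with $1\leq k<N$. The ray $T$ is a disjoint union of intervals,
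with at most one from each $\Ical_l$. The set $A^\circ\cap B$ is the disjoint union
of the maximal dyadic cubes inside $B$, of levels $j_0,\dots,J$, whose closures lie
in $A$. At most one of these has level $j_0$. Each of the others has a boundary
cube as its parent, so by~\eqref{eqn:boundary} there are at most $C2^{j(d-1)}$ at
level $j$. There are at most $C\lambda^2$ pairs $(j,l)$. Two applications of
Cauchy--Schwarz give
\[|\Delta(A^\circ\cap B,T)|\leq\sum_{j,l}\sqrt{C2^{j(d-1)}u_{jl}}\leq C\lambda\sqrt u.\]
By Jensen's inequality, $|\Delta((A\setminus A^\circ)\cap B,T)|\leq\E W$. For a
general $t\in[t_k,t_{k+1})$, replacing $t$ by $t_k$ changes
$\Delta(A\cap B,(t,\infty))$ by at most $G$, and the value at $t_0$ is zero. Hence
$\Delta_*\leq G+C\lambda\sqrt u+\E W$, and~\eqref{eqn:m_lower} gives the claim.

\emph{The variance.} Fix $(j,l)$. Regard $\xi_i=(\xi_i(B,I))$ as a vector indexed
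by $\Dcal_j\times\Ical_l$, and let $\Sigma=\E\,\xi_1\xi_1^\top$. Regularity gives
$p_j:=\max_{B\in\Dcal_j}Q_X(B)\leq2\lambda2^{-jd}$. The vector $\xi_1$ has at most
two nonzero entries. These equal $\pm1$ and belong to the cube that contains $X_1$.
So $\textnormal{tr}\,\Sigma\leq2$, and for every vector $v$,
\[v^\top\Sigma v\leq2\sum_BQ_X(B)\sum_Iv(B,I)^2\leq2p_j|v|^2.\]
It follows that $\E\langle\xi_1,\E\xi_1\rangle^2\leq2p_ju_{jl}$ and
$\E\langle\xi_1,\xi_2\rangle^2=\textnormal{tr}\,\Sigma^2\leq4p_j$. The variance
formula for a $U$-statistic gives
\[\Var(U_{jl})=\frac{4(N-2)\Var\langle\xi_1,\E\xi_1\rangle+2\Var\langle\xi_1,\xi_2\rangle}{N(N-1)}
\leq C\lambda2^{-jd}\Big(\frac{u_{jl}}n+\frac1{n^2}\Big).\]
By Cauchy--Schwarz and~\eqref{eqn:params},
\[\Var(U)\leq C\lambda^3\sum_{j,l}2^{j(d-2)}\Big(\frac{u_{jl}}n+\frac1{n^2}\Big)
\leq C\lambda^3u/n+C\lambda^5r^3.\]
Changing one triple changes $W$ by at most $2/N$, so the Efron--Stein inequality
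gives $\Var(W)\leq C/n$. Therefore
\[\Var(S)\leq C\Big(\frac{\lambda^2}{nr}\cdot\frac u{r\lambda}+r\lambda^3+\frac{\lambda^2}n\Big)\leq\frac{Cm}\lambda,\]
where the last step uses $nr\geq n^{1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(a)}

Fix any $Q$ and any $A\in\Xset$ with $Q_X(A)\geq\delta$. Every requirement that $n$
be large in this proof depends only on $\alpha,\delta,d$, and together these
requirements define $n_0$.

For a fixed level $a$, let $\ell(a)$ be the miscoverage, conditional on
$X_{n+1}\in A$, of the interval~\eqref{eqn:binned} with $j=j_0$ and without the cap.
Since $\ah$ is independent of the fourth fold and of the test point, it is enough
to prove that
\begin{equation}\label{eqn:goal}
\E\,\ell(\ah)\leq\alpha-\frac1{\delta(N+1)}.
\end{equation}

We first claim that
\begin{equation}\label{eqn:ell}
\ell(a)\leq\min\{a/\delta,\ a+6\Delta_*/\delta\}.
\end{equation}
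The first bound holds because the marginal miscoverage is at most $a$. For the
second, take a bin $B$ of positive probability and a ray $T=(t,\infty)$. Then
\begin{multline*}
Q(X\in A\cap B,\,R\in T)-Q_X(A\cap B)\,Q(R\in T\mid X\in B)\\
=\Delta(A\cap B,T)-\frac{Q_X(A\cap B)}{Q_X(B)}\Delta(B,T).
\end{multline*}
This is at most $2\Delta_*$, since $\R^d\in\Xset$. It vanishes if $B$ is contained
in $A$ or disjoint from $A$. There are at most three other bins: for $d=1$ the set
$A$ is an interval, and for $d\geq2$ there are only two bins. Now set $t=\qh_B(a)$,
take expectations using~\eqref{eqn:mondrian}, sum over $B$, and divide by $Q_X(A)$.
This proves~\eqref{eqn:ell}.

Suppose that $Q$ is not regular. Apply Chebyshev's inequality to a cube of
probability greater than $2\lambda2^{-Jd}$. It shows that the second fold is
balanced with probability at most $Cn^{-1/3}$. Thus
$\E\ell(\ah)\leq\alpha/2+Cn^{-1/3}$, which gives~\eqref{eqn:goal} for large $n$.

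Now suppose that $Q$ is regular, and condition on the first fold. Whether or not
the second fold is balanced,~\eqref{eqn:ell} gives
\begin{equation}\label{eqn:cases}
\ell(\ah)-\alpha\leq\begin{cases}6\Delta_*/\delta-S,&S\leq\alpha/2,\\-\alpha/2,&S>\alpha/2.\end{cases}
\end{equation}
Let $m$ be as in Lemma~\ref{lem:S}. There are two cases.

If $m\geq\alpha$, then $\PP\{S\leq\alpha/2\}\leq4\Var(S)/m^2\leq C/\lambda$. Since
$\ell\leq1$, we get $\E\ell(\ah)-\alpha\leq-\alpha/4$ for large $n$.

If $m<\alpha$, we use the inequality $\min\{z,\alpha/2\}\geq z-z^2/(2\alpha)$, which
holds for all real $z$. For large $n$ it gives
\[\E\min\{S,\alpha/2\}\geq m-\frac{m^2+\Var(S)}{2\alpha}\geq\frac m3.\]
By~\eqref{eqn:cases} and Lemma~\ref{lem:S}, again for large $n$,
\[\E\ell(\ah)-\alpha\leq\frac{6\Delta_*}\delta-\frac m3\leq\frac{6G}\delta-\frac m4.\]

In both cases $\E\ell(\ah)-\alpha\leq6G/\delta-r\lambda^4/4$ for large $n$. Average
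over the first fold and use~\eqref{eqn:gap}. Since $r\geq n^{-3/4}$, this
proves~\eqref{eqn:goal}.\qed

\subsection{The length of the binned interval}

From now on $P$ satisfies~\eqref{eqn:model}. Let $e=\muh-\mu$. Given $X=x$, the
score has density $f(t+e(x))+f(t-e(x))$ on $t>0$, whereas $|\eps|$ has density
$2f(t)$. For $z\geq0$ we have
$f(t+z)+f(t-z)-2f(t)=\int_{-z}^z(z-|v|)f''(t+v)\,dv$. Hence
\begin{equation}\label{eqn:tv}
\big\|P_{R|X=x}-P_{|\eps|}\big\|_1\leq Ce(x)^2,
\end{equation}
where $\|\cdot\|_1$ is the $L^1$ distance between densities.

\begin{lemma}\label{lem:length}
Suppose that $2^{jd}\leq\sqrt n$, that $\E e(X)^4\leq1/n$, and that the calibration
sample has size $N\in[n/8,n]$. For large $n$ and all
$a\in[\alpha\delta/2,(1+\alpha)/2]$,
\[\E\,\leb\big(\Ch^{j,a}(X_{n+1})\big)\leq2q(a)+C\big(2^{jd}/n+\E e(X)^2\big).\]
\end{lemma}

\begin{proof}
We have $\E R_{\max}^2\leq N\E R^2\leq Cn$. By Cauchy--Schwarz, events of negligible
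probability therefore contribute a negligible amount to the expected length.

Fix $B\in\Dcal_j$. Let $F$ be the distribution function of $|\eps|$, and $F_B$ that
of $R$ given $X\in B$. Since $P_X(B)\geq c2^{-jd}$,~\eqref{eqn:tv} gives
\[\sup|F_B-F|\leq\eta_B:=C\,\E[e(X)^2\mid X\in B]\leq Cn^{-1/4}.\]
Except with negligible probability, the number $k$ of calibration points in $B$ is
at least $cn2^{-jd}\geq c\sqrt n$. Given such a $k$, the variable $F_B(\qh_B(a))$ is
the $\lceil(1-a)(k+1)\rceil$-th smallest of $k$ independent uniforms. So
$V=F_B(\qh_B(a))-(1-a)$ satisfies $|\E V|\leq1/k$ and $\E V^2\leq C/k$. Moreover
$|V|$ exceeds any fixed positive constant with negligible probability.

The function $F^{-1}$ is $C^2$ on $(0,1)$. When $|V|$ is below a small constant,
Taylor's theorem gives
\[\qh_B(a)\leq F^{-1}(1-a+V+\eta_B)\leq q(a)+(F^{-1})'(1-a)\,V+CV^2+C\eta_B.\]
The right side is bounded, so the exceptional event changes its mean by a
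negligible amount. Take expectations, and average over $B$ with weights $P_X(B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(b)}

For large $n$ the distribution $P$ is regular. By~\eqref{eqn:params} and a Chernoff
bound, the second fold is balanced except with negligible probability. Let
$v(x)=\|P_{R|X=x}-P_R\|_1$. By~\eqref{eqn:tv}, $v(x)\leq C(e(x)^2+\E e(X)^2)$, and
so $\E v(X)^2\leq Cr^2$.

Condition on the first fold. We have
$\sum_{I\in\Ical_l}|\Delta(B,I)|\leq\E[\One{X\in B}v(X)]$, and therefore
\[u_{jl}\leq\sum_{B\in\Dcal_j}P_X(B)\,\E[\One{X\in B}v(X)^2]\leq C2^{-jd}r^2.\]
Summing over $(j,l)$ gives $\E U\leq C\lambda r^2$.

To bound $W$, condition also on the features of the second fold, and suppose that
this fold is balanced. By convexity, $A^\circ$ is determined by which vertices of
the cubes in $\Dcal_J$ belong to $A$. Apply Sauer's lemma to these vertices and the
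$N$ sample points. It shows that $W$ is a maximum of at most $n^C$ absolute
averages.

Within the unit cube, $A\setminus A^\circ$ is covered by boundary cubes of level
$J$. By~\eqref{eqn:boundary}, each average therefore involves at most
$C\lambda N2^{-J}$ sample points. Its terms are independent and lie in $[-1,1]$, and
the $i$th has conditional mean at most $v(X_i)$ in absolute value. The maximal
inequality for sub-Gaussian variables bounds the conditional mean of $W$ by
\[\frac1N\sum_{i=1}^Nv(X_i)+C\sqrt{\frac{\lambda^22^{-J}}N}.\]
Since $W\leq1$ always,~\eqref{eqn:params} gives $\E W\leq C\lambda r$.

Thus $m\leq Cr\lambda^4$ for every value of the first fold. With the variance bound
of Lemma~\ref{lem:S}, we get unconditionally
\[0\leq\E S\leq Cr\lambda^4,\qquad \E S^2\leq Cr\lambda^4.\]
When the second fold is balanced, $\alpha-\ah=S$ unless
$|S|>\min\{\alpha,1-\alpha\}/2$. Hence
\[|\alpha-\ah-S|+(\alpha-\ah)^2\leq CS^2+C\,\One{\text{the second fold is not balanced}}.\]
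So $|\E(\alpha-\ah)|$ and $\E(\alpha-\ah)^2$ are both at most $Cr\lambda^4$. The
function $q(\cdot)$ is $C^2$ on $[\alpha\delta/2,(1+\alpha)/2]$, which contains
$\ah$. It follows that $\E q(\ah)\leq q(\alpha)+Cr\lambda^4$.

Finally, apply Lemma~\ref{lem:length} conditionally on $\ah$, with $2^{j_0d}/n\leq r$
and $\E e(X)^2\leq r$. This gives $\Exc_P(\Ch_n)\leq Cr\lambda^4$.\qed

\subsection{Proof of Theorem~\ref{thm:upper_exch}}

\emph{Coverage.} The final indicators always satisfy~\eqref{eqn:check}, because
after a replacement at most one of them is nonzero. They are also equivariant under
permutations of the data. So for exchangeable data and any $A\in\Xset$ with
$\PP\{X_{n+1}\in A\}\geq\delta$,
\[\E\big[\One{X_{n+1}\in A}(m_{n+1}-a)\big]\leq\gamma\delta\leq\gamma\,\PP\{X_{n+1}\in A\}.\]
Since $m_{n+1}$ is the indicator of miscoverage and $a+\gamma=\alpha$, this
is~\eqref{eqn:cc}.

\emph{Length.} With $\muh=\mu$, the $n+1$ scores are i.i.d., continuous, and
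independent of the features. Except with negligible probability, each cube in
$\Dcal_{j_1}$ contains at most $Cn2^{-j_1d}$ points. Condition on such features.

First ignore the cap in~\eqref{eqn:binned}. In a cube with $k$ points, the missed
points are then those with the $\lfloor ak\rfloor$ largest scores. They form a
uniformly random subset of that size, independently across cubes. Fix $A\in\Xset$
and consider the sum in~\eqref{eqn:check}. Cubes that are not boundary cubes
contribute at most zero. By~\eqref{eqn:boundary}, the boundary cubes contain at
most $Cn2^{-j_1}$ points in total. Their contributions are independent shifted
hypergeometric variables with nonpositive means. By the moment generating function
bound for sampling without replacement \citep[Section 6]{hoeffding1963}, the sum
exceeds $\gamma\delta n/2$ with probability at most
\[\exp\big(-c\gamma^2n2^{j_1}\big)\leq\exp(-c\lambda^4).\]
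By Sauer's lemma and a union bound, all these sums are at most $\gamma\delta n/2$,
except with negligible probability.

Now replace $Y_{n+1}$ by any $y$ that creates no tie. This changes at most two
indicators, and restoring the cap changes at most one more. On the event above, for
large $n$, the check~\eqref{eqn:check} therefore passes for almost every $y$. So
$\Ch_n(X_{n+1})$ equals $\Ch^{j_1,a}(X_{n+1})$ up to a null set.

In all cases $\Ch_n(X_{n+1})\subseteq\mu(X_{n+1})\pm R_{\max}$, so the exceptional
event contributes a negligible amount. By Lemma~\ref{lem:length},
\[\E\,\leb(\Ch_n(X_{n+1}))\leq2q(\alpha-\gamma)+C2^{j_1d}/n\leq2q(\alpha)+Cn^{-\rho_{d+1}}\lambda^2,\]
which proves the theorem.\qed

\begin{thebibliography}{99}

\bibitem[Areces et~al.(2024)]{areces2024two}
F.~Areces, C.~Cheng, J.~Duchi, and R.~Kuditipudi.
Two fundamental limits for uncertainty quantification in predictive inference.
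In \emph{Conference on Learning Theory}, PMLR 247:186--218, 2024.

\bibitem[Barber et~al.(2021)]{barber2021limits}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
The limits of distribution-free conditional predictive inference.
\emph{Information and Inference}, 10:455--482, 2021.
Numbering follows arXiv:1903.04684.

\bibitem[Brown and Low(1996)]{brown1996}
L.~D. Brown and M.~G. Low.
A constrained risk inequality with applications to nonparametric functional estimation.
\emph{Annals of Statistics}, 24, 1996.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low.
Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.
\emph{Annals of Statistics}, 39, 2011.

\bibitem[Cand\`es(1999)]{candes1999}
E.~J. Cand\`es.
Harmonic analysis of neural networks.
\emph{Applied and Computational Harmonic Analysis}, 6, 1999.

\bibitem[Duchi(2025)]{duchi2025few}
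J.~Duchi.
A few observations on sample-conditional coverage in conformal prediction.
arXiv:2503.00220, 2025.

\bibitem[Gibbs et~al.(2025)]{gibbs2025conformal}
I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es.
Conformal prediction with conditional guarantees.
\emph{Journal of the Royal Statistical Society, Series B}, 87, 2025.

\bibitem[Gretton et~al.(2005)]{gretton2005}
A.~Gretton, O.~Bousquet, A.~Smola, and B.~Sch\"olkopf.
Measuring statistical dependence with Hilbert--Schmidt norms.
In \emph{Algorithmic Learning Theory}, 2005.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Yu.~I. Ingster and I.~A. Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, 2003.

\bibitem[Jung et~al.(2023)]{jung2023batch}
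C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth.
Batch multivalid conformal prediction.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Kiyani et~al.(2024)]{kiyani2024length}
S.~Kiyani, G.~Pappas, and H.~Hassani.
Length optimization in conformal prediction.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Lee and Barber(2021)]{lee2021distribution}
Y.~Lee and R.~F. Barber.
Distribution-free inference for regression: discrete, continuous, and in between.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Lei and Wasserman(2014)]{lei2014distribution}
J.~Lei and L.~Wasserman.
Distribution-free prediction bands for non-parametric regression.
\emph{Journal of the Royal Statistical Society, Series B}, 76:71--96, 2014.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function.
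\emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Matou\v{s}ek(1999)]{matousek1999}
J.~Matou\v{s}ek.
\emph{Geometric Discrepancy}.
Springer, 1999.

\bibitem[Nouretdinov et~al.(2003)]{nouretdinov2003}
I.~Nouretdinov, V.~V'yugin, and A.~Gammerman.
Transductive confidence machine is universal.
In \emph{Algorithmic Learning Theory}, 2003.

\bibitem[Tibshirani et~al.(2026)]{tibshirani2026conformal}
R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas.
Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality.
arXiv:2608.27310, 2026.

\bibitem[Vovk(2012)]{vovk2012conditional}
V.~Vovk.
Conditional validity of inductive conformal predictors.
In \emph{Asian Conference on Machine Learning}, pages 475--490, 2012.

\bibitem[Vovk(2025)]{vovk2025universality}
V.~Vovk.
Universality of conformal prediction under the assumption of randomness.
arXiv:2502.19254, 2025.

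\bibitem[Vovk et~al.(2005)]{vovk2005algorithmic}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\end{thebibliography}
\end{document}
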